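# CHERNOFF'S CONJECTURE FOR THE TWO-ARMED BANDIT

Claude

*Autonomous unpublished manuscript*

Two independent arms with unknown means are sampled over a fixed horizon so as to maximize the expected total payoff. Chernoff conjectured in 1968 that an arm is optimal whenever it would be optimal if its mean were known to equal its current expectation. The conjecture is proved here for Wiener arms with known variances and normal priors, at every horizon. The result holds on a strictly larger region than was conjectured, and it includes a lower bound for the loss from violating the rule. The proof requires showing that the break-even value of the normal one-armed Wiener bandit is concave in the horizon. For Bernoulli arms, the form in which Berry stated it, the conjecture is false, already with beta priors and four pulls. For beta priors it is recovered in the diffusion limit.

**1. Introduction and statement of the problem.** Two arms, $\mathscr R$ and $\mathscr L$, have unknown mean payoffs $\rho$ and $\lambda$, with independent prior distributions $R$ and $L$. A total amount $n$ of sampling is to be divided sequentially between them, and the expected sum of the payoffs is to be maximized. The symbols $E(\rho)$ and $E(\lambda)$ denote expectations given the current information.

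Let $R^*$ be the one-point distribution at $E(\rho)$. The problem $(R^*,L)$ is a *one-armed bandit*, which is merely a stopping problem. Berry (1972, Section 6) records the following conjecture of Chernoff (1968), and I rely on his account of it:

$$\text{If } \mathscr R \text{ is optimal for } (R^*,L), \text{ then } \mathscr R \text{ is optimal for } (R,L) \text{ with the same horizon.} \tag{1.1}$$

Thus an arm should never be explored when its one-armed break-even value is below the expected payoff of the other arm. A stopping problem would then give exact decisions in the two-armed problem at every horizon. The difficulty is that uncertainty about $\rho$ acts in two directions. It makes $\mathscr R$ informative, but it also makes $\mathscr L$ more valuable as a fallback.

Berry proposed to obtain instances of (1.1) from his Conjecture C. A note added in proof to his paper reports a counterexample to Conjecture C and suggests an amended version.

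The present paper shows that the answer depends on whether time is continuous.

(i) For Wiener arms with known variances and normal priors, (1.1) is true, and the one-armed margin can be reduced by an explicit factor (Theorem 2.1).

(ii) For Bernoulli arms with beta priors, both (1.1) and the amended Conjecture C are false (Theorem 7.1).

(iii) For beta priors with nearly equal means and with weights proportional to a long horizon, the rule in (i) holds, up to an arbitrarily small standardized margin, at all but a vanishing proportion of the pulls (Theorem 7.2).

Only two arms are treated, and nothing is claimed about Berry's Conjectures A and B.

Under geometric discounting the analogue of (1.1) follows from the index theorem of Gittins and Jones (1974). That theorem is not available for a finite horizon. Yu (2011) shows for conjugate priors that the *worth* of a finite-horizon bandit increases when an arm becomes less well known. This does not compare the two initial choices. Yao (2006) proves monotonicity properties of the discounted normal index and leaves a finite-horizon counterpart open. Lattimore (2016) bounds finite-horizon break-even values and the regret of the procedure that follows them, but does not describe the optimal procedure. Diffusion limits for bandits are studied by Kuang and Wager (2021) and by Zhu, Izzo, and Ying (2022).

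The one-armed Wiener problem goes back to Chernoff and Ray (1965), who expand its boundary for very short and very long horizons. The proof here needs a property that holds at all horizons, namely concavity (Theorem 4.1), which I have not found in the literature. Comparison of Brownian boundaries by scaling is in the spirit of Bather (1983). The passage from a stopping problem to a Stefan problem by differentiation is classical; see van Moerbeke (1976). The link between one and two arms is Berry's recursion (3.7) for the advantage of one arm over the other.

**2. The continuous-time problem.** Sampling $\mathscr L$ for a time $dr$ yields a normal payoff with mean $\lambda\,dr$ and variance $dr$. Sampling $\mathscr R$ yields mean $\rho\,dr$ and variance $\nu^2dr$, where $\nu>0$. Any two known variances reduce to these by a change of unit. The priors of $\lambda$ and $\rho$ are normal, with variances $1/s_0$ and $\nu^2/t_0$, and the horizon is $n_0$.

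At time $r$ a fraction $\alpha_r\in[0,1]$ of the effort is given to $\mathscr L$. The posterior variances are $1/s_r$ and $\nu^2/t_r$. Write $U_r$ for the current value of $E(\lambda)-E(\rho)$. Then

$$ds_r=\alpha_r\,dr,\qquad dt_r=(1-\alpha_r)\,dr,\qquad dU_r=\frac{\sqrt{\alpha_r}}{s_r}\,dB^1_r-\frac{\nu\sqrt{1-\alpha_r}}{t_r}\,dB^2_r, \tag{2.1}$$

where $B^1$ and $B^2$ are independent standard Wiener processes. A *procedure* is a progressively measurable process $\alpha$. Procedures that sample one arm at a time are included.

The time remaining is $n_r=n_0-r$, so $T=s_r+t_r+n_r$ is constant. The expected total payoff is $n_0E(\rho)+J(\alpha)$, where

$$J(\alpha)=E\int_0^{n_0}\alpha_rU_r\,dr .$$

Let $V=\sup_\alpha J(\alpha)$.

Let $V^*(u,s,n)$ be the same supremum when $\rho$ is known, that is, with the last term of (2.1) deleted, starting from $U=u$. The known arm is optimal when $V^*=0$. According to Theorem 4.1, there is one increasing function $F$ such that this happens if and only if

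$$E(\rho)-E(\lambda)\ \ge\ a(s,n):=\bigl[F(n/s)/s\bigr]^{1/2}. \tag{2.2}$$

So $E(\lambda)+a(s,n)$ is the break-even value of $\mathscr L$.

Throughout, $x^+=\max(x,0)$ and, following Berry, $x^-=\min(x,0)$. Define

$$c(s,t,n)=\Bigl[\Bigl(1-\frac{\nu^2s^2}{(t+n)^2}\Bigr)^+\Bigr]^{1/2}. \tag{2.3}$$

Let $a_r$ and $c_r$ be the values of $a$ and $c$ at time $r$.

**THEOREM 2.1.** *In the model* (2.1), *for all initial values and every procedure $\alpha$,*

$$V-J(\alpha)\ \ge\ E\int_0^{n_0}\alpha_r\,(-U_r-c_ra_r)^+\,dr. \tag{2.4}$$

*With probability one, any optimal procedure has $\alpha_r=0$ at almost every time at which $E(\rho)-E(\lambda)\ge c_ra_r$.*

**REMARKS.** Since $c<1$, the theorem contains (1.1) for this model. A symmetric statement holds with the arms interchanged.

The boundary $ca$ is exact in the limit $t_0\to\infty$. To see this, suppose $U_0=u>-a(s_0,n_0)$. A procedure that leaves $\mathscr L$ alone until time $\varepsilon$ has
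$$J\le V^*(u,s_0,n_0-\varepsilon)+\nu n_0t_0^{-1/2}.$$
On the other hand, $V\ge V^*(u,s_0,n_0)$, and $V^*(u,s_0,n_0)>V^*(u,s_0,n_0-\varepsilon)$ by Section 4. Such a procedure is therefore not optimal when $t_0$ is large.

The proof of Theorem 2.1 occupies the next four sections.

**3. Fundamental inequalities.** Let $\beta$ be continuous and increasing on $[0,Q]$, with $\beta(0)=0$ and with $\beta'$ locally Lipschitz on $(0,Q]$. For a standard Wiener process $B$, define

$$S=\{m+B_r\ge-\beta(q-r)\ \text{for } 0\le r\le q\},\qquad p(m,q)=E[m+B_q;\,S]. \tag{3.1}$$

Then $p(m,0)=m^+$, and $p(m,q)=0$ for $m\le-\beta(q)$.

For $m\ge-\beta(q)$, let $\tau$ be the time at which the boundary is first crossed, with $\tau=q$ on $S$. Optional stopping gives
$$p=m+k,\qquad k(m,q)=E\beta(q-\tau).$$
Hence $p\ge m^+$ and $0\le k\le\beta(q)$. The function $p$ is nondecreasing in $m$ and $k$ is nonincreasing in $m$, so $0\le p_m\le1$. Also $p$ is nondecreasing in $q$, by the Markov property, the inequality $p\ge m^+$, and the monotonicity of $\beta$.

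The quantity of interest is the slope at the boundary,

$$j(q)=p_m(-\beta(q)+,\,q).$$

**LEMMA 3.1.** *For $q_0>0$, the derivatives $p_m$, $p_{mm}$, $p_q$ are bounded and uniformly continuous on $\{m\ge-\beta(q),\ q_0\le q\le Q\}$, and $p_q=\frac12p_{mm}$ there. If $\beta_i\to\beta$ uniformly, and the $\beta_i'$ are uniformly Lipschitz on compact subsets of $(0,Q]$, then $j_i(q)\to j(q)$ for every $q>0$.*

**PROOF.** The heat equation holds in the interior by the Markov property, and the boundary points are regular. The bounded function $\tilde k(w,q)=k(w-\beta(q),q)$ therefore solves

$$\tilde k_q=\tfrac12\tilde k_{ww}-\beta'\tilde k_w\quad(w>0),\qquad \tilde k(0,q)=\beta(q). \tag{3.2}$$

The local Schauder estimates (Ladyženskaja, Solonnikov, and Ural'ceva (1968), Chapter IV) bound the Hölder norms of $\tilde k_w$, $\tilde k_{ww}$, $\tilde k_q$ on $\{w\ge0,\ q\ge q_0\}$. The bounds depend only on $q_0$, $Q$, $\beta(Q)$, and the Lipschitz norm of $\beta'$ on $[q_0/2,Q]$.

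If $|\beta_i-\beta|\le\varepsilon$, then $p_i(m,q)\le p(m+\varepsilon,q)\le p(m,q)+\varepsilon$, and the same holds with $p$ and $p_i$ interchanged. Together with the uniform bound on second derivatives, this gives $j_i(q)-j(q)=O(\varepsilon^{1/2})$. □

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. When $\beta(q)=\kappa\sqrt q$, the function $k$ is a constant multiple of $E(B_q-m)^+$. In that case $j$ is the constant

$$\Psi(\kappa)=\frac{\phi(\kappa)}{\phi(\kappa)+\kappa\Phi(\kappa)} .$$

Call a positive function $f$ on $[0,Q]$ *admissible* if $f$ is nonincreasing and $(1+q)^2f(q)$ is nondecreasing. Such a function is Lipschitz, with constant $2f(0)$. Associate with it

$$F(q)=\int_0^qf(x)\,dx,\qquad \beta(q)=[(1+q)F(q)]^{1/2}. \tag{3.3}$$

Then $F$ is concave, and $\beta^2$ is convex because $(\beta^2)''=2f+(1+q)f'\ge0$ almost everywhere. These two properties control the variation of $j$ from opposite sides.

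**LEMMA 3.2.** *If $f$ is admissible, then $j$ is nonincreasing, $j(0+)=\Psi(f(0)^{1/2})$, and $p_m(m,q)\ge j(q)$ for $m>-\beta(q)$.*

**PROOF.** Let $0<q_1<q_2$ and $K=\beta^2(q_2)/\beta^2(q_1)$. By convexity, $r^*=q_2/K\le q_1$. For $0\le r\le r^*$,

$$\beta^2(q_2-Kr)\le K\beta^2(q_1-r).$$

This is evident if $q_2-Kr\le q_1-r$. Otherwise it says that the chord of $\beta^2$ over $[q_2-Kr,q_2]$ is at least as steep as the chord over $[q_1-r,q_1]$, which is true by convexity.

Brownian scaling and the inequality $p\ge m^+$ now give

$$\begin{aligned}K^{-1/2}p(K^{1/2}m,q_2)&\le E\bigl[(m+B_{r^*})^+;\ m+B_r\ge-\beta(q_1-r)\text{ for }r\le r^*\bigr]\\&\le p(m,q_1).\end{aligned}$$

Both ends vanish at $m=-\beta(q_1)$. Comparing slopes there gives $j(q_2)\le j(q_1)$.

By scaling, $j(q)$ is the slope at time 1 for the boundary $r\mapsto q^{-1/2}\beta(qr)$. As $q\downarrow0$ these boundaries converge to $(f(0)r)^{1/2}$ in the sense of Lemma 3.1. This identifies $j(0+)$.

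Finally, $p_m$ is a bounded solution of the heat equation. Its initial values on $m>0$ are 1, and its boundary values up to time $q$ are at least $j(q)$. The last assertion follows from the maximum principle. □

From now on $j(0)$ means $j(0+)$, so that $j$ is continuous on $[0,Q]$.

**LEMMA 3.3.** *If $f$ is admissible, then $j>0$, and on $(0,Q)$ the lower right derivative of $\log j$ is at least $-\Gamma(q)/(2(1+q))$, where*

$$\Gamma(q)=f(q)\Bigl(1+q+\frac{3q}{F(q)}\Bigr),\qquad \Gamma(0)=f(0)+3 .$$

**PROOF.** Put $x=1/(1+q)$ and $\omega(x)=xF(1/x-1)$. The function $\omega$ is concave because $F$ is, and $\omega(1)=0$. Introduce the Appell transform

$$\Pi(y,x)=x^{-1/2}e^{y^2/2x}\,p(y/x,\,1/x-1).$$

If a Wiener process $Y_x$ is reweighted by the martingale $x^{-1/2}\exp(Y_x^2/2x)$, then $Y_x/x$ becomes a Wiener process in the time scale $-1/x$. The Markov property of (3.1) therefore becomes

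$$\Pi(y,x)=E\bigl[\Pi(y+B_{x'-x},x');\ y+B_r\ge-\omega(x+r)^{1/2}\text{ for }r\le x'-x\bigr] \tag{3.4}$$

for $x<x'\le1$. The inequality $p\ge m^+$ becomes

$$\Pi(y,x)\ge x^{-3/2}y^+e^{y^2/2x},\quad\text{with equality at }x=1. \tag{3.5}$$

The slope of $\Pi$ at its boundary $y=-\omega(x)^{1/2}$ is $x^{-3/2}e^{F(q)/2}j(q)$.

Let $0<q_1<q_2$, so that $x_2<x_1<1$, and write $F_i=F(q_i)$. Set
$$K=\omega(x_2)/\omega(x_1),\qquad x^*=x_2+K(1-x_1).$$
By concavity $\omega(x)/(1-x)$ is nondecreasing, so $x^*\le1$. It follows that $x_2+Kr\le x_1+r$ for $0\le r\le1-x_1$. Comparing the chords of $\omega$ over $[x_2,x_2+Kr]$ and $[x_1,x_1+r]$ gives

$$\omega(x_2+Kr)\ge K\omega(x_1+r),\qquad 0\le r\le 1-x_1 .$$

Moreover $Kx_1=x_2F_2/F_1\ge x_2$, so $K\ge x^*$. By (3.5),
$$\Pi(K^{1/2}y,x^*)\ge K^{1/2}(x^*)^{-3/2}\,\Pi(y,1).$$

Apply (3.4) from $x_2$ to $x^*$, rescale time by $K$, and compare with (3.4) from $x_1$ to 1. The last two displays yield

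$$\Pi(K^{1/2}y,x_2)\ge K^{1/2}(x^*)^{-3/2}\,\Pi(y,x_1).$$

Both sides vanish at $y=-\omega(x_1)^{1/2}$. Compare slopes there, and use $x_1x^*/x_2=1+(1-x_1)(F_2-F_1)/F_1$. The result is

$$j(q_2)\ge j(q_1)\,e^{-(F_2-F_1)/2}\Bigl(1+\frac{q_1}{1+q_1}\,\frac{F_2-F_1}{F_1}\Bigr)^{-3/2}.$$

Since $j(0+)>0$, this shows that $j>0$. Letting $q_2\downarrow q_1$ gives the bound on the derivative. □

The last inequality concerns a contraction of the boundary. It is the source of the factor (2.3).

**LEMMA 3.4.** *Let $0<\gamma\le1$, and let $j_\gamma$ be the slope for the boundary $\gamma\beta$. Then $j_\gamma\le1-\gamma^2+\gamma^2j$.*

**PROOF.** In (3.2), $\tilde k_q=k_q-\beta'k_m\ge0$. The function $Z(w,q)=\gamma\tilde k(\gamma w,q)$ satisfies

$$Z_q-\tfrac12Z_{ww}+\gamma\beta'Z_w=\gamma(1-\gamma^2)\tilde k_q\ge0,\qquad Z(0,q)=\gamma\beta(q).$$

So $Z$ is a supersolution of (3.2) for the boundary $\gamma\beta$. Both $Z$ and the solution $\tilde k_\gamma$ of that problem are bounded and tend uniformly to 0 as $q\downarrow0$. By the maximum principle, $\tilde k_\gamma\le Z$. Comparing slopes at $w=0$ gives $j_\gamma-1\le\gamma^2(j-1)$. □

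**4. The one-armed bandit.** The inequalities of Section 3 will now be used to construct the one-armed boundary within the admissible class.

**THEOREM 4.1.** *There is a function $F$ on $[0,\infty)$ such that $V^*(u,s,n)=0$ if and only if $u\le-a(s,n)$, with $a$ given by* (2.2). *Its derivative $f$ is admissible on every interval $[0,Q]$ and equals the slope $j$ associated with* (3.3). *In particular, $a(s,n)^2$ and $a(s,n)$ are increasing and concave in $n$.*

Two lemmas precede the proof. For an admissible $f$, define $a$ by (2.2) and (3.3), and put

$$P(u,s,n)=(s+n)^{-1/2}\,p\bigl(u(s+n)^{1/2},\,n/s\bigr),\qquad g(u,s,n)=\int_0^nP(u,s,n')\,dn'. \tag{4.1}$$

Both functions vanish for $u\le-a$ and are positive for $u>-a$. With $q=n/s$, differentiation gives

$$P_s-P_n+\frac{P_{uu}}{2s^2}=0\quad(u>-a),\qquad P_u\big|_{u=-a+}=j(q),\qquad 2s^2a\,a_n=f(q). \tag{4.2}$$

Here and below $a_n=\partial a/\partial n$.

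Suppose that $\mathscr L$ alone is sampled, starting from $U_0=u>-a(s,n)$. Let $\tau$ be the first time $r$ at which $U_r=-a(s+r,n-r)$, with $\tau=n$ if there is none. A time change in (3.1) shows that $P=E[U_n;\tau=n]$.

**LEMMA 4.1.** *Suppose that $f$ is admissible and $f=j$ on $[0,q_1]$. Then $V^*=g$ for $n/s<q_1$. If also $u>-a$, then*

$$g=E[\tau U_\tau],\qquad g_u=E\tau . \tag{4.3}$$

**PROOF.** For $-a<u<0$, the integral defining $g$ starts at the point $n_*>0$ where $a(s,n_*)=-u$. The integrand vanishes there, so $g_u=\int_{n_*}^nP_u$ and $g_s=\int_{n_*}^nP_s$. Since $f=j$, (4.2) gives

$$g_{uu}=\int_{n_*}^nP_{uu}\,dn'+\frac{j(n_*/s)}{a_n(s,n_*)}=\int_{n_*}^nP_{uu}\,dn'-2s^2u. \tag{4.4}$$

Integrating the first equation of (4.2) now yields

$$u+g_s-g_n+\frac{g_{uu}}{2s^2}=0. \tag{4.5}$$

The same equation holds for $u>0$, where $P$ is smooth up to $n=0$ and $P(u,s,0)=u$.

The derivatives $g_n=P$ and $g_u$ are continuous everywhere, the latter by dominated convergence. The identity $g(u,s,n)=s^{1/2}g(us^{1/2},1,n/s)$ shows that $g_s$ is continuous too. Hence (4.5) extends across $u=0$, and $g_{uu}$ is locally bounded.

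For $u<-a$ the left side of (4.5) equals $u$, which is negative. Also $-g_n\le0$ everywhere, and $0\le g\le n(u^++a)$. Itô's formula, applied to mollifications of $g$ and localized, therefore gives $J(\alpha)\le g$ for every procedure in the one-armed problem.

By (4.5), sampling $\mathscr L$ until time $\tau$ and the known arm afterwards attains $g=E\int_0^\tau U_r\,dr$. This equals $E[\tau U_\tau]$ because $U$ is a martingale.

Finally, differentiate (4.5) in $u$, which interior regularity permits. The function $g_u$ lies between 0 and $n$ and vanishes at $u=-a$. Itô's formula then gives $g_u=E\tau$. □

**LEMMA 4.2.** *Under the hypotheses of Lemma 4.1, $\Gamma(q)<4$ for $0<q\le q_1$.*

**PROOF.** Put $\kappa=\beta(q)/\sqrt q$. The assertion is equivalent to

$$\frac{4F}{qf}>3+\kappa^2 . \tag{4.6}$$

If $\kappa<1$ this follows from $F\ge qf$. For $\kappa\ge1$ a further estimate is needed.

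Let $q=n/s<q_1$ and $M=E[U_n\mid\tau=n]$. Since $-a\le U_\tau\le0$ on $\{\tau<n\}$, (4.3) gives $nP-g\le aE[\tau;\tau<n]$. Hence

$$g_u=E\tau\ge\frac{nP}{M}+\frac{nP-g}{a}.$$

Let $u\downarrow-a$. Then $g/P\to0$, and $g_u/P\to2s^2a/j=1/a_n$ by (4.2) and (4.4). Therefore

$$\frac{2F}{qf}=\frac{a}{na_n}\ge1+\liminf_{u\downarrow-a}\frac aM . \tag{4.7}$$

In the coordinates of Section 3, $M/a=E[m+B_q\mid S]/\beta(q)$. Let $C$ be the event that $m+B_r\ge-\beta(q)(1-r/q)$ for all $r\le q$. Since $\beta(q)/q$ is decreasing, $C\subset S$.

A density on $\mathbb R^d$ satisfying $\pi(x\vee y)\pi(x\wedge y)\ge\pi(x)\pi(y)$ makes any two increasing functions nonnegatively correlated (the FKG inequality; see Karlin and Rinott (1980)). This condition holds for a Gaussian random walk conditioned to stay above given levels. Apply the inequality at dyadic times, to the endpoint and the indicator of $C$, and pass to the limit. This gives
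$$E[m+B_q\mid S]\le E[m+B_q\mid C].$$

Given $m+B_q=y>0$, the event $C$ has probability $1-\exp\{-2(m+\beta(q))y/q\}$. So as $m\downarrow-\beta(q)$,

$$E[m+B_q\mid C]\to\sqrt q\,\frac{\mu_2}{\mu_1},\qquad\text{where}\quad \mu_i=\int_0^\infty z^i\phi(z+\kappa)\,dz .$$

Integration by parts gives $\mu_{i+1}+\kappa\mu_i=i\mu_{i-1}$. Thus (4.7) implies

$$\frac{4F}{qf}\ge2+\frac{2\kappa\mu_1}{\mu_2}=2+\kappa^2+\frac{\kappa\mu_3}{\mu_2}.$$

By continuity this also holds at $q=q_1$.

Now $\mu_4^2\le\mu_3\mu_5<4\mu_3^2$, so $3\mu_2=\mu_4+\kappa\mu_3<(2+\kappa)\mu_3$. For $\kappa\ge1$ it follows that $\kappa\mu_3/\mu_2>3\kappa/(2+\kappa)\ge1$. This proves (4.6). □

**PROOF OF THEOREM 4.1.** Choose $\kappa_0\in(0,1)$ with $\Psi(\kappa_0)=\kappa_0^2$; numerically, $\kappa_0\approx0.639$. Fix $Q$. The admissible functions with $f(0)=\kappa_0^2$ form a compact convex subset $\mathscr K$ of $C[0,Q]$. For $f\in\mathscr K$ define

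$$\hat f(q)=(1+q)^{-2}\max_{0\le x\le q}(1+x)^2j(x)=\max_{0\le\theta\le1}\theta^2\,j\bigl((\theta(1+q)-1)^+\bigr).$$

The first expression shows that $(1+q)^2\hat f$ is nondecreasing. The second, with Lemma 3.2, shows that $\hat f$ is nonincreasing. Also $\hat f(0)=\Psi(\kappa_0)=\kappa_0^2$. Hence $\hat f\in\mathscr K$.

If $f_i\to f$ in $\mathscr K$, then $j_i\to j$ pointwise by Lemma 3.1. The convergence is uniform, since the $j_i$ are monotone and $j$ is continuous. So $f\mapsto\hat f$ is continuous, and Schauder's fixed point theorem provides $f\in\mathscr K$ with $\hat f=f$.

Let $[0,q_1]$ be the largest initial interval on which $f=j$, where possibly $q_1=0$. Suppose $q_1<Q$. Then $\Gamma<4$ on $[0,q_1]$, by Lemma 4.2 and because $\Gamma(0)=\kappa_0^2+3$. By continuity $\Gamma<4$ on $[0,q_2]$ for some $q_2>q_1$. Lemma 3.3 shows that $(1+q)^2j$ is nondecreasing on $[0,q_2]$. Hence $f=\hat f=j$ there, contrary to the choice of $q_1$.

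Thus $f=j$ on $[0,Q]$, and Lemma 4.1 identifies $\{V^*=0\}$ for $n/s<Q$. Since $V^*$ determines $F$, the functions obtained for different $Q$ agree. □

From now on $F$, $f$, and $a$ are those of Theorem 4.1.

**5. The advantage function.** This section compares a discrete version of (2.1) with the one-armed solution. Fix $T$, write $z=(u,s,t)$ and $n=T-s-t$, and put

$$A_{\mathscr L}=\max(s,s_0)^{-2},\qquad A_{\mathscr R}=\nu^2\max(t,t_0)^{-2}.$$

The maxima have no effect at states that can be reached from the initial one.

Let $h$ be small and $\delta=h^{1/3}$. A pull on $\mathscr L$ earns $hu$ and increases $s$ by $h$. It moves $u$ to each of $u\pm\delta$ with probability $hA_{\mathscr L}/(2\delta^2)$, and otherwise leaves $u$ fixed. A pull on $\mathscr R$ earns nothing, increases $t$ by $h$, and moves $u$ in the same way with $A_{\mathscr R}$ in place of $A_{\mathscr L}$. The corresponding expectation operators $M_{\mathscr L}$ and $M_{\mathscr R}$ commute, and both leave the function $u$ unchanged.

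The worth $W_h$ is 0 for $n\le0$. For $n>0$ it is the larger of
$$W_h^{\mathscr L}=hu+M_{\mathscr L}W_h\qquad\text{and}\qquad W_h^{\mathscr R}=M_{\mathscr R}W_h.$$
Let $D_h=(W_h^{\mathscr L}-W_h^{\mathscr R})/h$ be the advantage of $\mathscr L$ per unit time. For $0<n\le h$, $D_h=u$.

For $n>h$, substitute $W_h=W_h^{\mathscr R}+hD_h^+$ in the first expression and $W_h=W_h^{\mathscr L}-hD_h^-$ in the second. Subtraction gives Berry's recursion:

$$D_h=M_{\mathscr L}D_h^++M_{\mathscr R}D_h^- . \tag{5.1}$$

The right side is increasing in $D_h$. The positive part is acted on only by $\mathscr L$, and the negative part only by $\mathscr R$. An upper bound can therefore be assembled from two separate pieces, provided their slopes meet correctly.

**THEOREM 5.1.** *Let $s_0\le s_1<T-t_0$ and $\varepsilon>0$. Let $\gamma\in(0,1]$ satisfy $1-\gamma^2<\nu^2s_1^2/(T-s_1)^2$. Put*

$$\bar n=n+\varepsilon,\qquad y=u+\varepsilon\bar n+\gamma a(s,\bar n).$$

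*For all sufficiently small $h$, $D_h(z)\le y$ at every state with $s\ge s_1$, $t\ge t_0$, $n>0$, and $y\le0$.*

**PROOF.** All estimates below are uniform over $u\in\mathbb R$, $s\ge s_1$, $t\ge t_0$, $n\ge0$. Write
$$b=\gamma a(s,\bar n),\qquad b_n=\gamma a_n(s,\bar n),\qquad \theta=2b_n/A_{\mathscr R}.$$
These functions are Lipschitz and bounded away from zero.

When $t$ increases with $s$ and $T$ fixed, both $\bar n$ and $A_{\mathscr R}$ decrease. Since $a$ is concave in the horizon, *$\theta$ is nondecreasing in $t$.*

Let $P^\gamma$ be the function $P$ of (4.1) formed from the admissible function $\gamma^2f$. Define

$$H(z)=\begin{cases}P^\gamma(u+\varepsilon\bar n,\,s,\,\bar n),&y\ge0,\\[2pt] y-b+be^{\theta y},&y\le0.\end{cases} \tag{5.2}$$

Then $H$ is continuous, has the sign of $y$, and satisfies $H\ge u$. Also $H\le y$ when $y\le0$. By (5.1) and induction, it suffices to prove that for small $h$ and $n>h$,

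$$M_{\mathscr L}H^++M_{\mathscr R}H^-\le H. \tag{5.3}$$

Three properties of $H$ are needed. In them, $\partial_s$ and $\partial_t$ are taken with $T$ fixed.

First, for $y>0$, (4.2) gives

$$\partial_sH+\tfrac12A_{\mathscr L}H_{uu}=-\varepsilon P^\gamma_u . \tag{5.4}$$

By Lemmas 3.2 and 3.3, the right side is at most a negative constant.

Second, for $y<0$, hold $\theta$ fixed while differentiating. Since $\frac12A_{\mathscr R}\theta^2=\theta b_n$,

$$\partial_tH+\tfrac12A_{\mathscr R}H_{uu}=-\varepsilon-(b_n+\varepsilon b\theta)e^{\theta y}\le-\varepsilon . \tag{5.5}$$

The actual increase of $\theta$ with $t$ only lowers $H$ further.

Third, consider $G=A_{\mathscr L}H^++A_{\mathscr R}H^-$ as a function of $u$. At $y=0$ its left slope is
$$A_{\mathscr R}(1+b\theta)=A_{\mathscr R}+2bb_n.$$
By Lemma 3.4, (4.2), and the identity $j=f$, its right slope is

$$A_{\mathscr L}j_\gamma\le A_{\mathscr L}(1-\gamma^2+\gamma^2f)=(1-\gamma^2)A_{\mathscr L}+2bb_n .$$

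Now $A_{\mathscr R}/A_{\mathscr L}=\nu^2s^2/t^2\ge\nu^2s_1^2/(T-s_1)^2$. So the slope of $G$ drops at $y=0$ by at least a constant $d>0$.

Let $\nabla^2G=[G(u+\delta)-2G(u)+G(u-\delta)]/\delta^2$. The function $H^+$ is Lipschitz in $s$, the function $H^-$ is Lipschitz in $t$, and $h/\delta^2\to0$. Therefore

$$\begin{aligned}\frac{M_{\mathscr L}H^++M_{\mathscr R}H^--H}{h}={}&\frac{H^+(u,s+h,t)-H^+(z)}{h}+\frac{H^-(u,s,t+h)-H^-(z)}{h}\\&+\tfrac12\nabla^2G+o(1).\end{aligned} \tag{5.6}$$

*Case 1.* $|y|<\delta/2$. The drop in slope gives $\nabla^2G\le-d/(2\delta)+O(1)$. The other terms of (5.6) are bounded, so (5.6) is negative for small $h$.

*Case 2.* $|y|\ge\delta/2$. A step of size $h$ in $s$ or $t$ changes $y$ by $O(h)$, and so does not change its sign. Extend each branch of $G$ across $y=0$ by its second-order Taylor polynomial. Because the slope drops, $G$ is the minimum of the two extended branches in a fixed neighborhood of $y=0$. Thus $\nabla^2G$ is at most the second difference of the branch containing $u$. By Lemma 3.1 and (5.2), that difference is $G_{uu}+o(1)$.

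It follows that (5.6) is at most $o(1)$ plus the right side of (5.4) or of (5.5), according to the sign of $y$. Again it is negative for small $h$. This proves (5.3). □

**6. Passage to the limit.** Let $\eta\ge0$ be a Lipschitz function of $z$ with compact support. Regard it as a bonus for sampling $\mathscr L$, and let $V^\eta$ be the supremum of

$$E\int_0^n\alpha_r\bigl[U_r+\eta(U_r,s_r,t_r)\bigr]\,dr .$$

The variance rates $A_{\mathscr L}$ and $A_{\mathscr R}$ are used to define this for all $z$ with $n\ge0$.

The next lemma is an instance of the method of Barles and Souganidis (1991). It allows an auxiliary state variable, which is needed in Section 7.

**LEMMA 6.1.** *For each $h$ consider a controlled chain whose state consists of $z$ and an auxiliary variable, stopped when $n\le0$. A pull on $\mathscr L$ earns $h(u+\eta)$ and increases $s$ by $h$. A pull on $\mathscr R$ earns nothing and increases $t$ by $h$. Suppose that the increment of $u$ has mean zero, is bounded by $o(1)$, and has variance $h(A_{\mathscr L}+o(1))$ or $h(A_{\mathscr R}+o(1))$ respectively, uniformly in the state. Then the worth $W_h^\eta$ converges to $V^\eta$, locally uniformly in $z$ and uniformly in the auxiliary variable.*

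**PROOF.** Take $s+t$ as the time variable. Two standard facts hold for controlled diffusions with Lipschitz coefficients and payoff rate (Pham (2009), Sections 4.3 and 4.4). First, $V^\eta$ is a viscosity solution of

$$\max\bigl\{u+\eta+v_s+\tfrac12A_{\mathscr L}v_{uu},\ \ v_t+\tfrac12A_{\mathscr R}v_{uu}\bigr\}=0,\qquad v=0\text{ at }n=0. \tag{6.1}$$

Second, an upper semicontinuous subsolution lies below a lower semicontinuous supersolution if both have polynomial growth and they are so ordered at $n=0$.

Let $\overline W(z)$ and $\underline W(z)$ be the upper and lower limits of $W_h^\eta$ as $h\to0$ and $z'\to z$, with the auxiliary variable arbitrary. For bounded $n$,
$$|W_h^\eta|\le C(n+h)(1+|u|).$$
So both limits have linear growth and vanish at $n=0$.

Suppose $\psi$ is smooth and $\overline W-\psi$ has a strict local maximum at $z$, where $n>0$. Along a subsequence there are states $z_h\to z$, with auxiliary values, at which $W_h^\eta-\psi$ is within $h^2$ of its supremum over a fixed neighborhood of $z$ and over all auxiliary values. Apply the dynamic programming equation at $z_h$, expand $\psi$ by Taylor's formula, and divide by $h$. In the limit, the left side of (6.1), evaluated for $\psi$ at $z$, is nonnegative.

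Thus $\overline W$ is a subsolution. In the same way $\underline W$ is a supersolution. Comparison gives $\overline W\le V^\eta\le\underline W$, which proves the lemma. □

**PROOF OF THEOREM 2.1.** Let $\mathscr Q=\{s\ge s_0,\ t\ge t_0\}$. Choose $\eta$ so that at every point of $\mathscr Q$ in its support,

$$n>0\quad\text{and}\quad\eta<-u-c(s,t,n)\,a(s,n). \tag{6.2}$$

Since $t+n=T-s$, the factor $c$ depends on $s$ alone.

Given such a point, apply Theorem 5.1 with $s_1$ slightly below $s$ (or $s_1=s_0$ if $s=s_0$), with $\gamma$ slightly above the value of $c$ at $s_1$, and with $\varepsilon$ small. It gives $D_h\le-\eta$, for all small $h$, in a neighborhood of the point relative to $\mathscr Q$.

By compactness, for all small $h$,
$$W_h^{\mathscr L}+h\eta\le W_h^{\mathscr R}\quad\text{wherever }\eta>0\text{ in }\mathscr Q.$$
Backward induction shows that the bonus does not change the worth of the chain of Section 5 on $\mathscr Q$. Lemma 6.1 then gives $V^\eta=V$ at the initial state. Consequently every procedure satisfies

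$$J(\alpha)+E\int_0^{n_0}\alpha_r\,\eta(U_r,s_r,t_r)\,dr\le V .$$

There is a sequence of functions $\eta$ satisfying (6.2) that converges pointwise to $(-u-ca)^+$ on $\mathscr Q\cap\{n>0\}$. Fatou's lemma gives (2.4).

For an optimal procedure, (2.4) forces $\alpha_r=0$ almost everywhere on $\{U_r+c_ra_r<0\}$. It remains to consider equality. The process $c_ra_r$ is continuous and nonincreasing, and the quadratic variation of $U$ has a density bounded away from zero. By the occupation time formula, $U_r+c_ra_r=0$ only on a set of times of measure zero. □

**7. Two results for Bernoulli arms.** The arms now yield successes and failures. In Berry's notation, $W_n^{\mathscr R}$ and $W_n^{\mathscr L}$ are the maximal expected numbers of successes in $n$ pulls when the indicated arm is pulled first, $W_n$ is the larger of the two, and $\Delta_n=W_n^{\mathscr R}-W_n^{\mathscr L}$. His form of (1.1) is that $\Delta_n(R^*,L)\ge0$ implies $\Delta_n(R,L)\ge0$.

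The amended Conjecture C concerns a distribution $R'$ obtained from $R$ by adding nonnegative real numbers of successes and failures without raising the mean. It asserts that $\Delta_n(R',L)\le\Delta_n(R,L)$ whenever $\Delta_n(R',L)\le0$.

**THEOREM 7.1.** *There are beta distributions $R$ and $L$ with $\Delta_4(R^*,L)>0>\Delta_4(R,L)$. The amended Conjecture C is also false for beta distributions and $n=4$.*

**PROOF.** Let $L_\varepsilon$ be the beta distribution with parameters $(7\varepsilon,22\varepsilon)$. As $\varepsilon\downarrow0$ it converges to the distribution $L_0$ with mass $7/29$ at 1 and $22/29$ at 0. One pull on an arm with distribution $L_0$ reveals its parameter. Hence, for every $R$,

$$W_k^{\mathscr L}(R,L_0)-kE(\rho)=\frac{22+7k}{29}\Bigl(\frac{7k}{22+7k}-E(\rho)\Bigr). \tag{7.1}$$

There are only finitely many nonrandomized procedures for $k$ pulls, so $W_k^{\mathscr L}(R,L_\varepsilon)\to W_k^{\mathscr L}(R,L_0)$ uniformly in $R$.

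For a known arm $R^*$ with mean $m$, the difference $W_4^{\mathscr L}(R^*,L_\varepsilon)-4m$ is continuous and strictly decreasing in $m$. Let $m=m_\varepsilon$ be its zero. By (7.1), $m_\varepsilon\to14/25$. For $N\ge8$ let $R_N$ be the beta distribution with parameters $(Nm,N(1-m))$, and let $R_\infty=R^*$.

*Pulling $\mathscr R$ first.* After $i=1,2,3$ pulls on $\mathscr R$, its mean is at least $8m/(8+i)$. The limits of these bounds exceed $7k/(22+7k)$ for $k=4-i$:

$$\frac{112}{225}>\frac{21}{43},\qquad\frac{56}{125}>\frac7{18},\qquad\frac{112}{275}>\frac7{29}.$$

By (7.1), when $\varepsilon$ is small, switching to $\mathscr L$ at any such state is worse than staying with $\mathscr R$ to the end. Thus

$$W_4^{\mathscr R}(R_N,L_\varepsilon)=4m\qquad\text{for all }8\le N\le\infty .$$

In particular, $\Delta_4(R^*,L_\varepsilon)=0$.

*Pulling $\mathscr L$ first.* Take an optimal procedure for $(R^*,L_\varepsilon)$ that starts with $\mathscr L$ and ignores the results on $\mathscr R$. It is worth $4m$ under every $R_N$, so $\Delta_4(R_N,L_\varepsilon)\le0$. An optimal arm remains optimal after a success (Berry (1972), Theorem 6.2), so the procedure may be taken to pull $\mathscr L$ again after an initial success.

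With positive probability its first two results are a success and then a failure. Two pulls remain, and the posterior $L'$ tends to the uniform distribution as $\varepsilon\downarrow0$. Hence

$$W_2(R^*,L')\to\max\Bigl\{\frac{28}{25},\ \frac12+\frac12\cdot\frac23+\frac12\cdot\frac{14}{25}\Bigr\}=\frac{28}{25}.$$

Under $R_8$ one may instead pull $\mathscr R$, stay after a success, and switch after a failure. The worth of doing so tends to

$$\frac{28}{25}+\frac{11}{25}\Bigl(\frac12-\frac{112}{225}\Bigr)>\frac{28}{25}.$$

For small $\varepsilon>0$, therefore, $W_4^{\mathscr L}(R_8,L_\varepsilon)>4m$ and $\Delta_4(R_8,L_\varepsilon)<0$.

Fix such an $\varepsilon$. As $N\to\infty$, $\Delta_4(R_N,L_\varepsilon)\to0$. For large $N$,
$$\Delta_4(R_8,L_\varepsilon)<\Delta_4(R_N,L_\varepsilon)\le0,$$
which contradicts the amended Conjecture C.

Finally, increase $m$ slightly. This makes $\Delta_4(R^*,L_\varepsilon)$ positive and, by continuity, leaves $\Delta_4(R_8,L_\varepsilon)$ negative. □

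In this example, information about $\rho$ is useful only after $\mathscr L$ has been tried. The last theorem shows that the rule of Theorem 2.1 is nevertheless restored in large problems.

Fix $s_0,t_0,n_0>0$ and $\pi\in(0,1)$. For each $N$, take the horizon $\lceil Nn_0\rceil$. Let $L$ and $R$ be beta distributions with parameter sums $Ns_0$ and $Nt_0$ and with means $\pi+O(N^{-1/2})$. At any stage let $Ns$ and $Nt$ be the current parameter sums, let $n=T-s-t$, and put

$$U=\Bigl[\frac N{\pi(1-\pi)}\Bigr]^{1/2}\bigl(E(\lambda)-E(\rho)\bigr).$$

**THEOREM 7.2.** *Let $\varepsilon>0$, and define $c$ by* (2.3) *with $\nu=1$. Under any optimal procedures for these problems, the expected number of pulls on $\mathscr L$ made while $U\le-c(s,t,n)\,a(s,n)-\varepsilon$ is $o(N)$.*

**PROOF.** Put $h=1/N$. Maximizing the expected number of successes is the same as maximizing the expected sum of $hU$ over the pulls on $\mathscr L$. A pull on $\mathscr L$ with result $X$ changes its mean $m$ by $(X-m)/(Ns+1)$, and similarly for $\mathscr R$.

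Modify the chain by truncating $m$ to the interval $\pi\pm N^{-1/4}$, both in the success probability and in the numerator $X-m$. The modified chain satisfies the hypotheses of Lemma 6.1, with the pair of means as the auxiliary variable. (Outside $\mathscr Q$, use $\max(s,s_0)$ and $\max(t,t_0)$ in the denominators.)

By Doob's inequality, the two chains can be coupled to agree except with probability $O(N^{-1/2})$. In both, $\sup|U|$ is bounded in $L^2$, uniformly over procedures. Their worths therefore differ by $o(1)$, with or without a bonus $\eta$.

If $\eta$ satisfies (6.2), then $V^\eta=V$. The bonus thus raises the worth of the Bernoulli problem by $o(1)$. So a procedure that is optimal without the bonus collects an expected bonus of $o(1)$.

For any $K$, one can choose $\eta\ge\varepsilon/2$ on the part of $\mathscr Q$ where $-K\le u\le-ca-\varepsilon$ and $n\ge1/K$. The expected number of pulls on $\mathscr L$ in that set is then $o(N)$. The expected number of stages with $U<-K$ or $n<1/K$ is $O(1+N/K)$. Letting $K\to\infty$ completes the proof. □
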